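# Covering the Blogosphere When Topics Are Few: The Optimal Order of Loss for Low-Rank Probabilistic Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic coverage is a standard objective for choosing $k$ representative documents, and it is usually maximized greedily to within $1-1/e$. That factor is optimal for arbitrary inputs, but coverage probabilities often come from a topic model and so have low rank. We determine, up to constant factors and assuming $\mathrm P\ne\mathrm{NP}$, the fraction of the optimum that a polynomial-time algorithm must lose when the rank $r$ is at most $\rho k$ for a small constant $\rho$. If every post draws $\ell$ features from its own distribution, and these distributions have rank $r$, the loss is $\Theta(\rho)$. In this model, $k+15r$ efficiently chosen posts match the best $k$ to any desired precision. For an arbitrary coverage matrix of rank $r$, the loss is $\Theta(\rho\log(1/\rho))$, attained by a swap search that sees only objective values. No bound depends on the number of features or posts, and no algorithm needs to recover the topics. We also beat $1-1/e$ by a constant whenever the coverage matrix has rank $O(k)$. Finally, the swap guarantee extends, with $\tilde O(\sqrt T)$ regret, to a user whose fixed preferences are learned from unbiased ratings.

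**Keywords:** Coverage, Topic Models, Personalization

## 1 Introduction

How close to the best digest of the day can an efficient algorithm get? El-Arini, Veda, Shahaf and Guestrin (2009) made this question precise in their system Turning Down the Noise (TDN). Each post covers each feature with some probability, and the task is to select $k$ posts that cover the most weight in expectation. The objective is submodular, so greedy selection achieves $1-1/e$ of the optimum. It also includes maximum coverage, so a better factor is NP-hard (Feige, 1998).

This account leaves out two of the modeling ideas behind TDN. First, the probabilities come from a generative model. A day's posts may use thousands of words, but under a model with $r$ topics their word distributions span only $r$ dimensions. Second, to discourage "name-dropping," every post is allowed the same number of features. Greedy selection does not turn this structure into near-optimality: it can lose 7% with just two topics, however large $k$ is.

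We show that each of the two ideas changes the complexity of the problem. Low rank removes the $1-1/e$ barrier, and the rule against name-dropping removes a further logarithmic factor from the loss.

| Instances | Best polynomial-time ratio, if $\mathrm P\neq\mathrm{NP}$ |
|---|---|
| Unrestricted (previously known) | $1-1/e$ |
| Coverage matrix of rank $\le\rho k$, $\rho\ge1$ | at least $1-1/e+\Omega(1/\rho)$ |
| Coverage matrix of rank $\le\rho k$, $\rho$ small | $1-\Theta(\rho\log(1/\rho))$ |
| $\ell$ draws per post from distributions of rank $\le\rho k$, $\rho$ small | $1-\Theta(\rho)$ |

Our contributions are as follows:

- For TDN's sampling model, we round any fractional digest using $O(r)$ extra posts with no loss on *any* feature (Section 2.2).
- For general low-rank coverage with $k\gg r$, we prove that every swap-stable digest is nearly optimal, and we find a digest of that quality with $O((n+k^2)\log^2k)$ evaluations on $n$ posts (Section 2.3).
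- We carry this factor over to online personalization (Section 3).
- We prove matching hardness for both models, including the logarithm (Section 4).

## 2 Coverage

### 2.1 Documents, Features and Rank

There are $n\ge k$ posts and $d$ features. Feature $i$ has weight $w_i\ge0$, and post $j$ covers it with probability $c_{ji}\in[0,1]$. For a set $A$ of posts, write

$$q_i(A)=\prod_{j\in A}(1-c_{ji}),\qquad F(A)=\sum_i w_i\,(1-q_i(A)),\qquad \mathrm{OPT}=\max_{|A|=k}F(A).$$

For $o\notin A$ and $a\in A$, the effects of adding and removing a post are

$$\mathrm{gain}(o)=\sum_i w_i\,c_{oi}\,q_i(A),\qquad \mathrm{loss}(a)=\sum_i w_i\,c_{ai}\,q_i(A-a).$$

The sum of the losses is the expected weight covered exactly once, so

$$\min_{a\in A}\mathrm{loss}(a)\le F(A)/|A|. \tag{1}$$

**Definition 2.1 (Topic blogosphere).** *An instance is an $r$-topic blogosphere if $c_{ji}=1-(1-P_{ji})^\ell$, where $\ell\ge1$ is an integer and $P$ is a nonnegative matrix of rank at most $r$ whose rows sum to at most 1.*

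This is the coverage rule of El-Arini et al., with $P_{ji}$ the probability of feature $i$ given post $j$. If these probabilities come from a mixture of $r$ topics, as in latent Dirichlet allocation (Blei et al., 2003), the rank condition holds. We assume that $P$ is given, but not its factorization. The matrix $c$ may have much larger rank than $P$.

Our second class is broader.

**Definition 2.2 (Spanned instance).** *An instance is $r$-spanned if, for every nonempty set $S$ of posts and every $y\in\mathbb R^d_{\ge0}$,*

$$\sum_i y_i\max_{j\in S}c_{ji}\;\le\; r\,\max_{j\in S}\sum_i y_i\,c_{ji}. \tag{2}$$

Barycentric spanners (Awerbuch & Kleinberg, 2008) connect this property to rank.

**Claim 2.3.** *Let $M$ be a nonnegative matrix of rank at most $r$.*

*(a) Every set $S$ of rows has a subset $B$ of size at most $r$ such that $M_{ji}\le\sum_{b\in B}M_{bi}$ for all $j\in S$ and all $i$. With a factor 2 on the right, $B$ can be found in polynomial time.*

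*(b) If $c_{ji}=\psi_i(M_{ji})$, with each $\psi_i$ nondecreasing, concave and zero at zero, then the instance is $r$-spanned.*

*Proof.* Choose $B$ to be a basis of maximum volume among the rows in $S$. By Cramer's rule, each row in $S$ is a combination of $B$ with coefficients in $[-1,1]$, and nonnegativity gives the inequality. For the algorithm, exchange a basis row whenever some coefficient exceeds 2 in absolute value. Each exchange at least doubles the volume, so there are polynomially many.

For (b), each $\psi_i$ is subadditive, so $\max_{j\in S}c_{ji}\le\sum_{b\in B}c_{bi}$. Multiply by $y_i$ and sum. $\square$

Thus coverage matrices of rank $r$ and $r$-topic blogospheres are both $r$-spanned. The property also tolerates distortion: multiplying each $c_{ji}$ by an arbitrary factor in $[1/\kappa,1]$ leaves a $\kappa r$-spanned instance. Throughout, $r\ge1$.

### 2.2 Optimizing Coverage of a Topic Blogosphere

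In a topic blogosphere, $-\ln q_i(A)$ is the sum over $j\in A$ of $\ell a_{ji}$, where $a_{ji}=-\ln(1-P_{ji})$. This gives a concave relaxation. If the matrix $a$ had low rank, we could round it by linear algebra alone, but the logarithm destroys the rank.

We therefore split $a$ into $P$ and a remainder. We preserve the first part exactly. Because the rows of $P$ sum to at most 1, we can control the remainder with the iterated rounding of Beck and Fiala (1981). A few spanners then repair the deficit.

**Theorem 2.4 (Lossless rounding).** *Let $P$ be as in Definition 2.1. Let $a_{ji}\ge P_{ji}$ be finite numbers with $a_{ji}\le P_{ji}+P_{ji}^2$ whenever $P_{ji}\le1/2$. Given $x\in[0,1]^n$, we can find in polynomial time a set $A$ with*

$$|A|\le\sum_jx_j+12r+2\qquad\text{and}\qquad\sum_{j\in A}a_{ji}\ge\sum_jx_ja_{ji}\quad\text{for every }i.$$

*Proof.* Put $R=a-P\ge0$. We maintain a point $z\in[0,1]^n$, initially $x$, and let $N$ be its set of fractional coordinates. Feature $i$ is *watched* while $\sum_{j\in N}P_{ji}>2$. By the row sums, at most $|N|/2$ features are watched.

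While $|N|>2r+2$, consider the directions supported on $N$ that preserve $\sum_jz_j$, the vector $z^\top P$, and $\sum_jz_jR_{ji}$ for each watched $i$. These conditions have rank at most $1+r+|N|/2<|N|$, so a nonzero direction exists. Move along it until another coordinate becomes integral. The set $N$ only shrinks, so a feature never becomes watched again.

At termination, let $Z=\{j:z_j=0\}$ and let $A_0$ be its complement. Then $|A_0|\le\sum_jx_j+2r+2$, and $\sum_{j\in A_0}P_{ji}\ge\sum_jx_jP_{ji}$ for all $i$.

Let $N_i$ be the set $N$ at the first moment when $i$ is unwatched, with $N_i=\emptyset$ if there is no such moment. Up to that moment $\sum_jz_jR_{ji}$ is preserved, and afterwards only coordinates in $N_i$ change. Hence

$$\sum_{j\in A_0}a_{ji}\ge\sum_jx_ja_{ji}-\sum_{j\in N_i\cap Z}R_{ji},\qquad\text{where }\sum_{j\in N_i}P_{ji}\le2. \tag{3}$$

We repair this deficit in two steps. First, add every $j\in Z$ for which some feature $i$ has $j\in N_i$ and $P_{ji}>1/2$. Each feature accounts for at most three such posts. Claim 2.3(a) and the row sums give

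$$\sum_i\max_jP_{ji}\le r, \tag{4}$$

so at most $2r$ features are involved. This step adds at most $6r$ posts.

Second, four times in succession, compute the set $B$ of Claim 2.3(a) for the posts of $Z$ not yet added, and add it. This costs at most $4r$ posts.

Let $Z'$ be what remains of $Z$, and let $\mu_i=\max_{j\in Z'}P_{ji}$, or 0 if $Z'$ is empty. An added post contributes $R_{ji}+P_{ji}$. The first term cancels its own share, if any, of the deficit in Eq. 3. The deficit that remains is at most

$$\sum_{j\in N_i\cap Z'}R_{ji}\le\sum_{j\in N_i\cap Z'}P_{ji}^2\le2\mu_i.$$

The terms $P_{ji}$ pay for this, since each of the four spanners supplies at least $\mu_i/2$. $\square$

**Theorem 2.5.** *For an $r$-topic blogosphere and any $\delta\in(0,1)$, we can find at most $k+15r$ posts with value at least $(1-\delta)\mathrm{OPT}$, in time polynomial in the input size, $\ell$ and $\log(1/\delta)$. We can also find at most $k$ posts with value at least*

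$$(1-\delta)\,\frac{k}{k+15r}\,\mathrm{OPT}.$$

*Proof.* By Eq. 4, at most $r$ features have an entry $P_{ji}=1$. Select one such post for each, which covers these features completely, and set the features aside.

For the others, $a_{ji}=-\ln(1-P_{ji})$ meets the conditions of Theorem 2.4. The function

$$G(x)=\sum_iw_i\Big(1-\exp\big(-\ell\textstyle\sum_jx_ja_{ji}\big)\Big)$$

is concave, and at the indicator vector of a set it equals that set's coverage of these features. Maximize $G$ over $x\in[0,1]^n$ with $\sum_jx_j\le k$, and round. The result has value at least $G(x)$ on these features, and we use at most $k+13r+2\le k+15r$ posts in all.

For finite precision, replace $a_{ji}$ by a rational between $\max\{P_{ji},(1-\delta/2)a_{ji}\}$ and $a_{ji}$. By concavity this costs at most a factor $1-\delta/2$. Solve the concave program to within the same factor by the ellipsoid method.

Finally, repeatedly delete the post of least loss until at most $k$ remain. By Eq. 1, going from $m$ to $m-1$ posts retains at least a fraction $(m-1)/m$ of the value, and these fractions telescope. $\square$

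The rounding never looks at the weights. A single rounded digest is therefore as good as the fractional one for every user simultaneously.

### 2.3 Optimizing Coverage by Swaps

We now allow arbitrary row sums and let the algorithm see only values of $F$. In general, a set that no single swap improves may attain only about half of the optimum (Nemhauser et al., 1978). Spanned instances with $k\gg r$ have no such poor local optima. For $r\le k$, define

$$L=2+\ln(k/r),\qquad \varepsilon=19\,rL/k.$$

**Theorem 2.6 (Local implies global).** *Consider an $r$-spanned instance with $r\le k$, and any two sets $A,O$ of $k$ posts. Measure gains and losses at $A$, and let*

$$\lambda=\min_{a\in A}\mathrm{loss}(a),\qquad X=\sum_{o\in O\setminus A}(\mathrm{gain}(o)-\lambda)^+.$$

*Then*

$$F(O)\le(1+\varepsilon)F(A)+7LX.$$

By submodularity, replacing a post of least loss with $o$ improves $F$ by at least $\mathrm{gain}(o)-\lambda$. A swap-stable set therefore has $X=0$, and its value is at least $\mathrm{OPT}/(1+\varepsilon)$.

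Intuitively, if every $c_{ji}$ were tiny, $F$ would behave like a concave function, whose local optima are global. The error in this picture at feature $i$ is governed by its *largest* coverage probabilities. Eq. 2 charges all these errors together to the marginal value of $r$ posts. The logarithm is the depth to which a feature must be covered before it stops mattering. The proof is in Appendix A.

The algorithm, SWAP, starts from any $k$ posts. In each round it finds a post of least loss and samples $\lceil n/k\rceil$ candidates uniformly and independently. It replaces that post by the best candidate outside $A$, provided $F$ improves. The sampling idea is from Mirzasoleiman et al. (2015).

**Theorem 2.7.** *On an $r$-spanned instance with $r\le k$ and $k\ge2$, running SWAP for $\lceil12k(2+\ln k)\ln k\rceil$ rounds uses $O((n+k^2)\log^2k)$ evaluations of $F$ and gives*

$$\mathbb E\,F(A)\ge\Big(1-\frac{20r}{k}\Big(2+\ln\frac kr\Big)\Big)\mathrm{OPT}.$$

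*The algorithm does not need to know $r$.*

*Proof.* Let $O$ be optimal and let $D=(\mathrm{OPT}/(1+\varepsilon)-F(A))^+$. Theorem 2.6 gives $X\ge D/(7L)$. The sample meets $O$ with probability at least $1-1/e$, and its first member in $O$ is then uniform on $O$. The expected decrease of $D$ in one round is therefore at least

$$\frac{1-1/e}{k}\sum_{o\in O\setminus A}\min\{D,(\mathrm{gain}(o)-\lambda)^+\}\ \ge\ \frac{1-1/e}{k}\min\{D,X\}\ \ge\ \frac{D}{12Lk}.$$

Since $L\le2+\ln k$, at the end $\mathbb ED\le\mathrm{OPT}/k$. Thus $\mathbb EF(A)\ge(1-\varepsilon-1/k)\mathrm{OPT}$. Each round takes $O(k+n/k)$ evaluations. $\square$

Scanning all candidates in each round makes the guarantee deterministic. This also settles fixed rank at every budget.

**Corollary 2.8.** *For fixed $r$, coverage of $r$-spanned instances has a polynomial-time approximation scheme, with $k$ and $d$ part of the input.*

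*Proof.* For accuracy $\eta$, use SWAP if $k\ge C(r/\eta)\ln(2/\eta)$, where $C$ is a large absolute constant. Otherwise enumerate all sets of $k$ posts. $\square$

These results also apply to $\sum_i\big(\sum_{j\in A}M_{ji}\big)^{1/2}$ and $\sum_i\ln\big(1+\sum_{j\in A}M_{ji}\big)$ for nonnegative $M$ of rank $r$. Both $\sqrt s$ and $\ln(1+s)$ are limits of nonnegative combinations of the functions $1-e^{-ts}$, to which Claim 2.3(b) applies, and Theorem 2.6 passes to the limit.

When the rank exceeds the budget, some advantage still remains.

**Theorem 2.9.** *If the coverage matrix has rank at most $r$, a polynomial-time algorithm achieves the ratio $1-1/e+10^{-5}\min\{1,k/r\}$.*

The proof is in Appendix B. For each fixed gap, Feige's hard instances have $O(k)$ elements, so the advantage must vanish as $r/k\to\infty$. We do not determine its exact order in that limit.

## 3 Personalization

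The regret bound of El-Arini et al. concerns only the posts that were shown. They asked for a guarantee relative to the posts that the user's true preferences would have selected. Yue and Guestrin (2011) obtained one up to the factor $1-1/e$. On spanned instances we replace this factor by $1-\varepsilon$.

### 3.1 Interaction Model

The user has fixed unknown weights $\theta^*\in\Theta=\{\theta\ge0:\sum_i\theta_i\le1\}$, which play the role of $\pi_i^*w_i$ in TDN. On day $t$ a new collection of at least $k$ posts arrives. Its coverage matrix is known, is $r$-spanned with $r\le k$, and may depend on the past. Write $\phi_t(A)=(1-q_i(A))_i$ and $F_t(A)=\langle\theta^*,\phi_t(A)\rangle$, and let $\mathrm{OPT}_t$ be the best value of $k$ posts that day.

We show an ordered list of $k$ posts, and the user rates each one in $[-1,1]$. Following Yue and Guestrin, we assume that the conditional mean of a rating is the post's incremental coverage under $\theta^*$. The sum $Y_t$ of the day's ratings then has mean $F_t$ of the set shown.

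### 3.2 Learning a User's Preferences

Let $x_s$ be the vector $\phi_s$ of the set shown on day $s$, and put $V_t=I+\sum_{s<t}x_sx_s^\top$. Let $\hat\theta_t$ be the projection of $V_t^{-1}\sum_{s<t}Y_sx_s$ onto $\Theta$ in the $V_t$-norm. Write $\|v\|_t=(v^\top V_t^{-1}v)^{1/2}$ and

$$\beta=1+k\sqrt{d\ln(1+T)+2\ln(1/\delta)}.$$

The noise is conditionally $k$-subgaussian and $\|x_s\|_2^2\le d$. Theorem 2 and Lemma 11 of Abbasi-Yadkori et al. (2011) therefore give, with probability at least $1-\delta$,

$$|\langle\hat\theta_t-\theta^*,v\rangle|\le\beta\|v\|_t\ \text{ for all }v\text{ and }t\le T,\qquad\sum_{t\le T}\min\{1,\|x_t\|_t^2\}\le2d\ln(1+T). \tag{5}$$

By Theorem 2.6, we need to be optimistic only about single swaps. On day $t$:

1. Find a set $A$ whose value under $\hat\theta_t$ no swap improves by more than $1/T$. This takes at most $T$ improving swaps.
2. Among $A$ and its swap neighbors, find the set $A'$ maximizing $u(A')=\langle\hat\theta_t,v\rangle+\beta\|v\|_t$, where $v=\phi_t(A')-\phi_t(A)$.
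3. Show whichever of $A$ and $A'$ has the larger $\|\phi_t(\cdot)\|_t$, and call it $A_t$.

**Theorem 3.1.** *In this model the learner runs in polynomial time and, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\big((1-\varepsilon)\mathrm{OPT}_t-F_t(A_t)\big)\le7Lk+16Lk\beta\sqrt{2dT\ln(1+T)}=\tilde O(k^2d\sqrt T).$$

*Proof.* Assume Eq. 5 and put $\omega=\|x_t\|_t$. No swap improves the true value of $A$ by more than $u(A')\le1/T+2\beta\omega$. So $X\le k(1/T+2\beta\omega)$ under the true weights, and Theorem 2.6 gives

$$F_t(A)\ge(1-\varepsilon)\mathrm{OPT}_t-7Lk(1/T+2\beta\omega).$$

Since $u(A')\ge u(A)=0$, we also have $F_t(A')\ge F_t(A)-4\beta\omega$. The day's term is at most 1, so it is at most $7Lk/T+16Lk\beta\min\{1,\omega\}$. Sum over the days, using Cauchy–Schwarz and Eq. 5. $\square$

## 4 Evaluation

Our evaluation is analytical. We compare the guarantees first with greedy selection and then with all polynomial-time algorithms.

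The constructions use *padding*: $k$ identical posts that cover one private feature with probability $p\le k^{-2}$, where the feature has weight $\lambda/p$. Any $j\le k$ of them contribute between $\lambda(j-\frac12)$ and $\lambda j$ on that feature. We call $\lambda$ the price of the padding.

### 4.1 Evaluating Greedy Selection

**Claim 4.1.** *For all large $k$, there is a 2-topic blogosphere with $\ell=1$ on which greedy selection attains less than $0.93\,\mathrm{OPT}$.*

*Proof.* Take two features, of weights 1 and $k$. Take $k$ posts with probabilities $(8/k,\,0)$ and $k$ posts with probabilities $(4/k,\,1/k^2)$. After $j$ posts of the first kind, greedy strictly prefers another as long as $(1-8/k)^j>1/4$. For large $k$ this holds for all $j\le k/6$, because $e^{-4/3}>1/4$. The greedy value is thus at most $1+5/6$. The $k$ posts of the second kind have value at least $2-e^{-4}-1/(2k)$. $\square$

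### 4.2 Limits of Efficient Selection

We use one known hardness result. There is a constant $\gamma>0$ such that estimating the independence number $\alpha(H)$ of an $N$-vertex cubic graph $H$ to within $\gamma N$ is NP-hard (Alimonti & Kann, 2000; Chlebík & Chlebíková, 2006). The same then holds for the vertex cover number $\mathrm{vc}(H)=N-\alpha(H)$. We may assume that $N$ is large.

**Theorem 4.2.** *There is an absolute constant $c_0>0$ such that, for every fixed $\rho\in(0,e^{-8}]$, each of the following is NP-hard:*

*(a) for any fixed $\ell\ge1$, achieving the ratio $1-c_0\rho$ on $r$-topic blogospheres with $r\le\rho k$;*

*(b) achieving the ratio $1-c_0\rho\ln(1/\rho)$ on coverage matrices of rank at most $\rho k$, even if their nonnegative rank obeys the same bound.*

*Proof of (a).* Each edge of $H$ is a feature of weight 1. Each vertex is a post that puts probability $1/3$ on each of its edges, and so covers each with probability $c=1-(2/3)^\ell\ge1/3$. A vertex set $S$ spanning $e(S)$ edges has value $3c|S|-c^2e(S)$.

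Put $k=\lceil2N/\rho\rceil$ and add padding at price $\lambda=3c-c^2\le2$. A padding post puts probability $1/(\ell k^2)$ on the padding feature and the rest on a feature of weight zero. There are $3N/2+2\le\rho k$ features, so the rank condition holds.

Filling up $S$ with padding gives value $k\lambda+c^2(|S|-e(S))$, up to an error of at most 1. Since $\max_S(|S|-e(S))=\alpha(H)$,

$$|\mathrm{OPT}-k\lambda-c^2\alpha(H)|\le1,\qquad \mathrm{OPT}\le3k\le9N/\rho.$$

A $(1-\eta)$-approximation thus determines $\alpha(H)$ to within $81\eta N/\rho+9$. This is less than $\gamma N$ for $\eta=\gamma\rho/100$. $\square$

For (b), we must gain a logarithmic factor. We do so by packing $m\approx\ln(1/\rho)/8$ vertices into three dimensions, in such a way that only an endpoint of an edge covers that edge with certainty.

*Proof of (b).* Let $m=\lfloor\ln(1/\rho)/8\rfloor\ge1$. Color $H$ greedily with four colors and cut the color classes into blocks of at most $m$ vertices. This gives at most $N/m+4$ blocks, and the endpoints of each edge lie in different blocks. Within a block, give the vertices distinct positions $x_j\in\{0,1/m,\dots,(m-1)/m\}$.

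Each edge is a feature of weight $W=900^m$, and each vertex is a post. If an edge has an endpoint $u$ in the block of $j$, then post $j$ covers it with probability $1-(x_j-x_u)^2$. Otherwise the probability is 0. For $x,y\in[0,1]$,

$$1-(x-y)^2=(1-x)^2(1-y^2)+2x(1-x)(1+y-y^2)+x^2(2y-y^2),$$

and every factor on the right is nonnegative. So the rows of each block are nonnegative combinations of three nonnegative vectors.

Put $k=\lceil4N/(m\rho)\rceil$ and add padding at price 1. The nonnegative rank is at most $3(N/m+4)+1\le\rho k$. Since $mW\le1800^m\le1/\rho$, the total edge weight $W_E=3NW/2$ is at most $k$.

Let $S$ be the set of selected vertices. An edge with an endpoint in $S$ is covered with certainty. If a vertex $u\notin S$ has position $h/m$, the posts in its block all miss a given edge at $u$ with probability at least

$$\Big(\frac{h!\,(m-1-h)!}{m^{m-1}}\Big)^2\ge\Big(\frac{(m-1)!}{(2m)^{m-1}}\Big)^2\ge(2e)^{-2m}.$$

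An edge with neither endpoint in $S$ is therefore missed with probability at least $(2e)^{-4m}\ge1/W$, which costs at least 1.

If there are $g(S)$ such edges, the value is at most $W_E+k-|S|-g(S)$, and $|S|+g(S)\ge\mathrm{vc}(H)$. A minimum vertex cover attains the resulting bound to within $1/2$. Hence

$$|\mathrm{OPT}-(W_E+k-\mathrm{vc}(H))|\le1,\qquad\mathrm{OPT}\le2k\le10N/(m\rho).$$

A $(1-\gamma m\rho/20)$-approximation determines $\mathrm{vc}(H)$ to within $\gamma N/2+1$. Finally, $m\ge\ln(1/\rho)/16$. $\square$

Part (a) matches Theorem 2.5, and part (b) matches Theorem 2.7. In particular, on general low-rank instances, simple swapping has the smallest possible loss up to a constant factor.

## 5 Related Work

The objective, the sampling model and the ordered feedback are due to El-Arini et al. (2009). The factor $1-1/e$ comes from Nemhauser et al. (1978), and its optimality from Feige (1998).

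Several other restrictions are known to help. These include bounded curvature (Sviridenko et al., 2017) and rewards for repeated coverage (Barman et al., 2019). Bounded VC dimension and bounded frequency admit approximation schemes whose running time is exponential in $k$ (Badanidiyuru et al., 2012; Skowron & Faliszewski, 2013; Bhore et al., 2026). Our algorithms are polynomial in $k$, and their guarantees improve as $k$ grows. Filmus et al. (2024) study ratios above $1-1/e$ when $k$ is a constant fraction of $n$. That condition implies rank $O(k)$, and Theorem 2.9 shows that the rank condition alone yields an advantage, though a much smaller one. We know of no earlier characterization of probabilistic coverage in terms of rank.

The closest analogue is in experimental design, where local search is nearly optimal once the budget greatly exceeds the dimension (Madan et al., 2019). There, the objective depends on the chosen vectors only through their second-moment matrix. Low-rank coverage depends on their moments of every order up to $k$, and it has a logarithmic loss that Theorem 4.2 shows to be unavoidable.

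In online learning, Yue and Guestrin (2011) bound regret against $1-1/e$ of the optimum. Liu et al. (2023) treat contextual combinatorial bandits, including a coverage model with unknown probabilities, at the ratio of a given offline oracle. Theorem 3.1 improves the benchmark of Yue and Guestrin when $k\gg r$, at the cost of a worse dependence on $k$ in the $\sqrt T$ term.

## 6 Conclusions

For probabilistic coverage, the $1-1/e$ barrier requires rank much larger than the budget. When the rank is a small fraction $\rho$ of the budget, the unavoidable loss has order $\rho\log(1/\rho)$, and swapping attains it. When posts also draw a fixed number of features, as in TDN, the loss has order $\rho$.

These results have limits. We have not optimized the constants. The near-optimal guarantees concern budgets well above the number of topics, so they do not apply to TDN's experiments with ten posts and a hundred topics. The rank assumption is on model probabilities, not raw word counts. The swap guarantee tolerates multiplicative distortion of those probabilities, but we have not treated additive noise.

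## A Local Implies Global

We prove Theorem 2.6. Write $q_i=q_i(A)$ and $s_i=\sum_{a\in A}c_{ai}$. Call feature $i$ *open* if $s_i\le L$, and *closed* otherwise. A maximum over an empty set is 0.

**Few posts are heavy.** Let $K$ consist of the posts $a\in A$ with $c_{a,i(a)}>1/2$ for some open feature $i(a)$. We have

$$\sum_{b\in K}\sum_{a\in K}c_{b,i(a)}\le L|K|.$$

So the set $K_0$ of posts $b\in K$ whose inner sum is at most $2L$ has size at least $|K|/2$. If $K$ is nonempty, apply Eq. 2 with $S=K_0$ and $y_i=|\{a\in K:i(a)=i\}|$. The left side is at least $|K_0|/2$ and the right side is at most $2rL$. Hence

$$|K|\le8rL. \tag{6}$$

**Reduction to single features.** We compare $A$ with the larger set $O^+=O\cup K$. Let $\mathrm{In}=O\setminus A$ and $\mathrm{Out}=A\setminus O^+$, so that $|\mathrm{In}|\le|\mathrm{Out}|+|K|$. For $a\in\mathrm{Out}$, put $t_a=\lambda/\mathrm{loss}(a)\in[0,1]$, taking $t_a=0$ if $\lambda=0$. Then

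$$\sum_{o\in\mathrm{In}}\mathrm{gain}(o)\le X+\lambda|\mathrm{In}|\le X+\lambda|K|+\sum_{a\in\mathrm{Out}}t_a\,\mathrm{loss}(a).$$

Put $b_i=\sum_{o\in\mathrm{In}}c_{oi}$. Combining the last inequality with $F(O)\le F(O^+)$ gives

$$F(O)-F(A)\le X+\lambda|K|+\sum_iw_iE_i, \tag{7}$$

where

$$E_i=q_i-q_i(O^+)-q_ib_i+\sum_{a\in\mathrm{Out}}t_a\,c_{ai}\,q_i(A-a).$$

**Closed features.** We have $q_i\le e^{-s_i}$ and $q_i(A-a)\le e^{1-s_i}$. For a closed feature, therefore,

$$E_i\le(1+es_i)e^{-s_i}\le(1+eL)e^{-L}.$$

The set $A$ covers each closed feature with probability at least $1-e^{-2}$, so their total weight is at most $F(A)/(1-e^{-2})$. Since $e^{-L}=r/(e^2k)$,

$$\sum_{i\text{ closed}}w_iE_i\le\frac{1+eL}{e^2-1}\cdot\frac rk\,F(A)\le\frac{rL}{k}F(A). \tag{8}$$

**Open features.** Call $a\in\mathrm{Out}$ *cheap* if $t_a>1/2$, which implies $\mathrm{loss}(a)<2\lambda$. Define

$$m_i=\max_{o\in\mathrm{In}}c_{oi},\qquad m_i'=\max_{a\text{ cheap}}c_{ai},\qquad\sigma_i=\sum_{a\in\mathrm{Out}}c_{ai}.$$

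Fix an open feature and drop its index. We have $\sigma\le L$. Every $a\in\mathrm{Out}$ lies outside $K$, so $c_a\le1/2$ and $q(A-a)=q/(1-c_a)$.

If $a$ is not cheap, then $t_ac_a/(1-c_a)\le c_a$. If $a$ is cheap, the same quantity is at most $c_a+2c_a^2\le c_a+2m'c_a$. Thus

$$E\le\big[q-q(O^+)+q(\sigma-b)\big]+2Lm'q.$$

We bound the bracket in three cases.

- If $b\ge\sigma+1$, it is at most 0.
- If $m>1/2$, it is at most $q(1+L)\le2(L+1)mq$.
- Otherwise, use $1-c\ge e^{-c-c^2}$ for $c\le1/2$, and $1/(1-c)\ge e^c$. These give
$$q(O^+)=q\,\frac{\prod_{o\in\mathrm{In}}(1-c_o)}{\prod_{a\in\mathrm{Out}}(1-c_a)}\ge q\,e^{\sigma-b-bm}\ge q(1+\sigma-b-bm).$$
The bracket is then at most $qbm\le(L+1)mq$.

As $L\ge2$, every open feature satisfies

$$E_i\le q_i\,(3Lm_i+2Lm_i'). \tag{9}$$

**Charging the maxima.** Take $y_i=w_iq_i$. A cheap post has $\sum_iy_ic_{ai}\le\mathrm{loss}(a)<2\lambda$, so Eq. 2 gives $\sum_iy_im'_i\le2r\lambda$.

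For a post $o\in\mathrm{In}$, we have $\sum_iy_ic_{oi}=\mathrm{gain}(o)$. Apply Eq. 2 to those with gain at most $2\lambda$. The others have total gain at most $2X$. Hence $\sum_iy_im_i\le2r\lambda+2X$, and by Eq. 9,

$$\sum_{i\text{ open}}w_iE_i\le6LX+10rL\lambda. \tag{10}$$

Substitute Eqs. 6, 8 and 10 into Eq. 7, and use $\lambda\le F(A)/k$ from Eq. 1:

$$F(O)-F(A)\le(6L+1)X+18rL\lambda+\frac{rL}kF(A)\le7LX+\frac{19rL}{k}F(A).\qquad\square$$

## B Rank Larger Than the Budget

We prove Theorem 2.9. For $x\in[0,1]^n$ with $\sum_jx_j\le k$, put $s_i=\sum_jx_jc_{ji}$ and $t_i=\sum_jx_jc_{ji}^2$, and define

$$G(x)=\sum_iw_i(1-e^{-s_i}),\qquad\Phi(x)=\sum_iw_i\Big(1-\prod_j(1-x_jc_{ji})\Big)\ge G(x).$$

Pipage rounding (Ageev & Sviridenko, 2004) converts $x$ into at most $k$ posts of value at least $\Phi(x)$. It applies because $\Phi$ is monotone, and convex along any line that transfers mass between two coordinates. So it suffices to find $x$ with $\Phi(x)$ large.

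Consider the concave function

$$\sum_iw_i\min\{1,\ s_i,\ 1-e^{-s_i}+t_i/2\}.$$

It is at least $F$ at indicator vectors, since $0\le e^{-c}-(1-c)\le c^2/2$ and a difference of products of numbers in $[0,1]$ is at most the sum of the differences. Let $x$ maximize it, with value $U\ge\mathrm{OPT}$. Then $G(x)\ge(1-1/e)U$.

Let $I=\{i:s_i\le2\}$, $h_j=\sum_{i\in I}w_ic_{ji}^2$ and $H=\sum_jx_jh_j$. Outside $I$ we have $1-e^{-s_i}\ge0.86$, and inside $I$ we use the third term of the minimum. This gives $G(x)\ge0.86U-H/2$. If $H<0.32U$, then $G(x)\ge0.7U$ and we are done.

Otherwise, move $x$ within the cube, keeping $\sum_jx_j$, $H$ and all the $s_i$ fixed, until at most $r+2\le3r$ coordinates are fractional. This leaves $G(x)$ unchanged. Put $\tau=\min\{1,k/r\}/300$, and call $j$ *small* if $0<x_j<\tau$. The small coordinates sum to at most $k/100$.

*Case 1: the small coordinates contribute at least $0.16U$ to $H$.* Double them. For $i\in I$, this raises $s_i$ by some $s_i'\le2$, and so raises $1-e^{-s_i}$ by at least $e^{-2}(1-e^{-s_i'})\ge0.058s_i'$. Since $c_{ji}\ge c_{ji}^2$, the value $G$ rises by at least $0.058\cdot0.16U$. Now divide the vector by $1.01$ to restore the budget. By concavity,

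$$G\ge\frac{1-1/e+0.009}{1.01}\,U\ge(1-1/e+0.002)U.$$

*Case 2: the other coordinates contribute at least $0.16U$ to $H$.* Then $\sum_jx_j^2h_j\ge0.16\tau U$. For $i\in I$, put $v_i=\sum_jx_j^2c_{ji}^2\le2$. From $1-z\le e^{-z-z^2/2}$ we get

$$\Phi(x)-G(x)\ge\sum_{i\in I}w_i\,e^{-2}(1-e^{-v_i/2})\ge\frac1{24}\sum_jx_j^2h_j\ge\frac{\tau U}{150}.$$

In every case we exceed $(1-1/e)U$ by at least $\min\{1,k/r\}\,U/45000$. Solving the concave program to relative accuracy $10^{-5}\min\{1,k/r\}$ leaves the stated ratio. $\square$
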